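# Data-based stabilization of band-limited linear time-varying systems beyond the identification limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stabilization of bounded, uniformly controllable discrete-time linear systems with $n$ measured states and $m$ inputs. Both $A(k)$ and $B(k)$ are unknown, and they may vary quickly and with large amplitude. Let $\mu_A$ and $\mu_B$ be the fractions of the frequency circle occupied by bands containing their spectra. No experiment stably identifies such plants when $n\mu_A+m\mu_B>1$. We show that stabilization is not subject to this limit. If $A(k)$ is uniformly invertible, a single randomized controller, which knows only $n$ and $m$, drives the undisturbed state to zero at mean-square rate $e^{-ck^2}$ whenever $\mu_A<1/n$ and $\mu_B<1$. Neither inequality can be relaxed. Invertibility can be dropped if the joint spectrum of $A$ and $B$ has measure below $1/n$. With known bands and plant bounds, the design also tolerates bounded disturbances and small unstructured variations. Finally, for $n\ge2$, there are classes of arbitrarily small spectral measure that no deterministic controller stabilizes.

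## I. Introduction

A controller for an unknown linear time-varying (LTV) plant must act on data that the plant is constantly making obsolete. Iannelli and Postoyan [1] address this difficulty by redesigning a feedback gain, along the lines of [2], whenever a data-based Lyapunov function fails to decrease. Their framework does not presuppose slow variations, and their simulations include large periodic ones. Its stability conditions, however, concern the closed-loop solutions. They leave open which properties of the plant guarantee stabilization, and what exploratory signals would contribute. We answer these questions, allowing arbitrary causal controllers, for plants described by the frequency content of their variations.

Existing guarantees mostly limit the size or the timing of the variations. They use dwell times [3], Lipschitz bounds [4], the total variation [5], [6], or known quadratic bounds that can encode a known period [7]. Classical adaptive control admits fast variations of known structure [8]. Exact limits of feedback are available for other kinds of uncertainty, following Xie and Guo [9].

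Spectral descriptions are standard in channel identification. The criterion of Kailath and Bello, proved in [10], states that a time-varying channel is stably identifiable when its spreading support has area below one, and not when the area exceeds one. For multivariable channels, the areas in each row add up [11]. Unknown supports are treated in [12]. For a state-space model, the corresponding quantity is $n\mu_A+m\mu_B$ (Section IV).

We show that stabilization obeys a different law. For bounded, uniformly controllable plants with uniformly invertible $A(k)$, the relevant region is the rectangle
$$\mu_A<1/n,\qquad \mu_B<1 .$$
The input matrix therefore needs only a spectral gap, and $n\mu_A+m\mu_B$ can be arbitrarily close to $m+1$.

The design rests on a data-based rule that detects when the coefficients can be predicted far ahead (Section V). Each episode first predicts the state matrix. It uses this prediction to learn the columns of $B$ one at a time, and it ends with dead-beat control (Section VI). An episode of length $2L$ loses a factor $e^{CL}$ by exploring and gains a factor $e^{-cL^2}$. This margin also pays for a search over the unknown bands and bounds (Section VII). Section VIII proves that both thresholds are sharp. It also proves that, for $n\ge2$, no positive threshold on the spectral measure survives if randomization is forbidden, or if controllability is weakened to stabilizability.

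We are not aware of a published stabilization result for unknown $A$ and $B$ under such spectral conditions. Several ingredients have known origins:

- The trace bound in the appendix is in the spirit of Landau [13] and Donoho and Stark [14].
- Lemma 2 is the Vandermonde argument of multicoset sampling [15].
- Random gains are used for time-invariant plants in [16].
- Searching through countably many designs goes back to Mårtensson [17].
- Our lower bound uses Gaussian conditioning, as Chen and Hazan [18] do for the initial transient of time-invariant plants.

## II. Notation

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\mu$ is Lebesgue measure with $\mu(\mathbb T)=1$. Time intervals contain integers only. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$ denote the Euclidean, operator and $\ell^2$ norms. We use $\#$ for cardinality, $\sigma_n$ for the $n$th singular value and $\dagger$ for the pseudoinverse. The standard basis vectors are $e_i$, and $\operatorname{sinc}t=\sin t/t$.

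The positive constants $C,c$ may change from line to line. They depend only on the dimensions and on the plant class under consideration.

## III. Background

### A. Spectra and bands

The *spectrum* $\operatorname{spec}f$ of a polynomially bounded sequence on $\mathbb Z$ is the support of the distribution $\sum_k f(k)e^{-ik\omega}$. For a matrix sequence, we take the union over the entries. We use these standard facts:

- $\operatorname{spec}(fg)\subset\operatorname{spec}f+\operatorname{spec}g$.
- Having spectrum in a given closed set is preserved under bounded pointwise limits.
- Polynomials have spectrum in $\{0\}$, and $p$-periodic sequences have spectrum in $(2\pi/p)\mathbb Z$.
- For $0<a\le\pi$, the sequence $\operatorname{sinc}(ak)$ has spectrum $[-a,a]$ and squared $\ell^2$ norm $\pi/a$.

A *band* is a nonempty symmetric finite union of closed arcs, where single points count as arcs. We set $\Omega^\gamma=\Omega+[-\gamma,\gamma]$.

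### B. Band-limited pulses

**Lemma 1.** Let $\gamma\in(0,1]$ and $\varepsilon>0$. There is $\kappa\in(0,1)$ such that, for all large $R$ and all $J\subset\mathbb Z\setminus\{0\}$ with $\#J\le\kappa R$, some real sequence $\chi$ with spectrum in $[-\gamma,\gamma]$ satisfies
$$\chi(0)=1,\quad \chi|_J=0,\quad \sup|\chi|\le e^{\varepsilon R},\quad \Big(\sum_{|j|>R}\chi(j)^2\Big)^{1/2}\le e^{-\gamma R/4}.\qquad\square$$

**Proof:** Let $p=\lfloor\gamma R/e\rfloor$, $h=\lfloor\kappa R\rfloor$ and
$$\chi(j)=\operatorname{sinc}^p(\gamma j/p)\prod_{i\in J}(1-j/i).$$
Treating positive and negative elements of $J$ separately gives
$$\prod_{i\in J}\Big(1+\frac R{|i|}\Big)\le\Big(\frac{(2R)^h}{h!}\Big)^2\le(2e/\kappa)^{2\kappa R}.$$
Choose $\kappa\le\gamma/10$ so that the right side is at most $e^{\min\{\varepsilon,\gamma/10\}R}$. This bounds $\chi$ on $|j|\le R$.

For $|j|>R$, the polynomial gains a factor of at most $(|j|/R)^h$, while $|\operatorname{sinc}(\gamma j/p)|\le R/(e|j|)$. Hence $|\chi(j)|\le e^{\gamma R/10-p}R/|j|$ for large $R$. The tail bound follows because $1/e-1/10>1/4$. ∎

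**Lemma 2.** Let the band $\Omega$ consist of $r$ disjoint arcs, and let $p,q$ be positive integers with $q\le p\mu(\Omega)-r$. There are real summable sequences $h_0,\dots,h_{q-1}$ with spectrum in $\Omega$ such that $h_s(k)=\mathbf 1_{k=s}$ for all $k\in[0,q-1]+p\mathbb Z$. □

**Proof:** For each $\omega$, at least $q$ of the $p$ points $\omega_j=\omega+2\pi j/p$ lie in the interior of $\Omega$. Let $g\ge0$ be smooth and positive exactly on this interior. The $q\times q$ matrix
$$\Gamma_{st}(\omega)=\frac1p\sum_jg(\omega_j)e^{i(s-t)\omega_j}$$
is smooth and $2\pi/p$-periodic. It is positive definite, since a nonzero polynomial of degree below $q$ has fewer than $q$ roots. Put
$$h_s(k)=\int g(\omega)\sum_te^{i(k-t)\omega}(\Gamma(\omega)^{-1})_{ts}\,d\mu(\omega).$$
Smoothness gives summability. For $k=s'+pl$ with $0\le s'<q$, averaging the integrand over the $\omega_j$ gives $\mathbf 1_{s'=s}e^{ipl\omega}$. This proves the interpolation property. Finally, take real parts. ∎

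### C. Small-ball estimates

**Lemma 3.** (i) Let $Q$ be a polynomial in $r$ independent variables, uniform on $[-1,1]$, that is affine in each variable. If $Q$ has a coefficient of modulus $a>0$, then
$$\mathbb E|Q|^{-1/2}\le3^ra^{-1/2},\qquad \mathbb P(|Q|\le\eta)\le3^r(\eta/a)^{1/2}.$$
(ii) If $Q$ is Gaussian with standard deviation $a>0$, then $\mathbb E|Q|^{-1/2}\le3a^{-1/2}$. □

**Proof:** Consider $a_0+a_1\xi$ with $\xi$ uniform. If $|a_1|\ge|a_0|/2$, the expectation is at most $2|a_1|^{-1/2}$. Otherwise $|a_0+a_1\xi|\ge|a_0|/2$. In both cases it is at most $3\max\{|a_0|,|a_1|\}^{-1/2}$. Induction on $r$ and Markov's inequality give (i). For (ii), the standard Gaussian density is below $0.4$, and $0.4\int_{-1}^1|t|^{-1/2}dt+1<3$. ∎

## IV. Plant classes and objectives

### A. Plant

Consider
$$x(k+1)=A(k)x(k)+B(k)u(k)+w(k),\qquad k\ge0,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\bar w=\sup_k|w(k)|$. The sequences $A,B$ are defined on $\mathbb Z$.

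A *controller* chooses $u(k)$ as a measurable function of $x(0),\dots,x(k)$ and a random seed. It is *deterministic* if it does not use the seed. The plant and the disturbance are fixed independently of the seed.

For an integer $M\ge1$, let
$$\Phi(k)=A(k+M-1)\cdots A(k),$$
$$\mathcal C(k)=\big[A(k+M-1)\cdots A(k+1)B(k)\ \ \cdots\ \ B(k+M-1)\big].$$
Given bands $\Omega_A,\Omega_B$ and $\delta\ge0$, we consider four properties.

- **(P1)** *Boundedness:* $\|[A(k)\ B(k)]\|\le M$ for all $k$.
- **(P2)** *Uniform controllability:* $\sigma_n(\mathcal C(k))\ge1/M$ for $k\ge0$.
- **(P3)** *Uniform invertibility:* $\sigma_n(A(k))\ge1/M$ for $k\ge0$.
- **(P4)** There are $A^\circ,B^\circ$ with spectra in $\Omega_A,\Omega_B$, respectively, such that $\|[A-A^\circ\ \ B-B^\circ](k)\|\le\delta$ for all $k$.

Each of (P1)–(P3) persists when $M$ is increased. Property (P3) holds, for some $M$, for zero-order-hold discretizations of bounded continuous-time plants.

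**Definition 1.** The class $\mathcal P_\delta(\Omega_A,\Omega_B,M)$ consists of the plants satisfying (P1)–(P4). The class $\mathcal Q_\delta(\Omega,M)$ consists of those satisfying (P1), (P2) and (P4) with $\Omega_A=\Omega_B=\Omega$. A class of either type is *subcritical* if
$$n\mu(\Omega_A)<1\quad\text{and}\quad\mu(\Omega_B)<1.\qquad\square$$

### B. The identification limit

The following is a state-space form of the obstruction in [11].

**Proposition 1.** Suppose $n\mu(\Omega_A)+m\mu(\Omega_B)>1$. There is $c>0$ with the following property. For every data sequence $z(k)=(x(k),u(k))$ and every $\varepsilon>0$, some row sequence $\varphi=[\varphi_A\ \varphi_B]$, with spectra in $\Omega_A,\Omega_B$, satisfies
$$\sup_k|\varphi(k)|\le1,\qquad\sup_{k\ge0}|\varphi(k)|\ge c,\qquad|\varphi(k)z(k)|\le\varepsilon|z(k)|\quad(k\ge0).\qquad\square$$

**Proof:** For large $p$, Lemma 2 provides $q_A,q_B\ge0$ pulses for the two bands, with $nq_A+mq_B\ge p+1$. In each entry of $\varphi$, combine their translates by $0,p,\dots,(N-1)p$. There are at least $(p+1)N$ coefficients, so a nonzero choice satisfies $\varphi(k)z(k)=0$ for $0\le k\le(p+1)N-2$.

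Normalize the largest coefficient to have modulus one. The interpolation property gives $\sup_{k\ge0}|\varphi(k)|\ge1$. Summability gives $\sup|\varphi|\le C$, and shows that the supremum over $k\ge(p+1)N-1$ tends to zero as $N\to\infty$. Divide by $C$. ∎

Thus an in-band change of fixed size can always be hidden by an arbitrarily small unstructured one.

### C. Design objective

We seek to stabilize every subcritical class, including those covered by Proposition 1, and to do so for some $\delta>0$. When $\delta=0$ and $w=0$, we also want to dispense with knowledge of the class.

## V. Data-based triggering

### A. Proximity sets

Fix a band $\Omega$, a dimension $d$ and a horizon $\ell$. Let $H$ be the space of $\varphi\in\ell^2(\mathbb Z,\mathbb R^d)$ with spectrum in $\Omega$. Given regressors $v(0),\dots,v(\ell-1)$ of norm at most one, define for $t\le\ell$
$$\|\varphi\|_{(t)}^2=\|\varphi\|_2^2+e^{2\ell}\sum_{0\le j<t}\big(v(j)^\top\varphi(j)\big)^2 .$$
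The ellipsoid $\{\varphi(k):\varphi\in H,\ \|\varphi\|_{(t)}\le1\}$ describes what the data collected before $t$ leave undetermined at time $k$. Let $\rho(k|t)$ be its radius, which is nonincreasing in $t$. Let $f(k|t)$ be a unit vector along a longest axis, selected by a fixed measurable rule.

Given measurements $y(j)$, let $\hat\varphi$ minimize over $H$ the cost
$$\mathcal J(\psi)=\|\psi\|_2^2+e^{2\ell}\sum_{0\le j<t}\big(v(j)^\top\psi(j)-y(j)\big)^2.$$
Then $\mathcal J(\varphi)=\mathcal J(\hat\varphi)+\|\varphi-\hat\varphi\|_{(t)}^2$. Consequently, if $\varphi\in H$ satisfies $|y(j)-v(j)^\top\varphi(j)|\le e^{-\ell}$ for $0\le j<t$, then
$$|\hat\varphi(k)-\varphi(k)|\le\rho(k|t)\big(\|\varphi\|_2^2+\ell\big)^{1/2}.\tag{2}$$

**Remark 1.** This is ordinary kernel ridge regression, so only finite matrices are needed. Put $\Lambda(k)=\int_\Omega e^{ik\omega}d\mu$, and for $0\le i,j<t$ let
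$$G=[\Lambda(i-j)v(i)^\top v(j)]_{i,j}+e^{-2\ell}I,\qquad V=[\Lambda(k-j)v(j)]_j.$$
Then $\hat\varphi(k)=VG^{-1}y$ and $\rho(k|t)^2=\lambda_{\max}(\Lambda(0)I-VG^{-1}V^\top)$. □

### B. Triggering condition

Data collection stops at the first $t\in[0,\ell]$ such that
$$\rho(k|t)\le e^{-\alpha\ell}\qquad\text{for all }k\in[t,t+\alpha\ell].\tag{3}$$

**Proposition 2.** Suppose $d\mu(\Omega)<1$. There are $\alpha,b\in(0,1)$ and a finite set $\mathcal R\subset(0,1)$, depending only on $(\Omega,d)$, such that the following holds for all large $\ell$. If the regressors satisfy
$$\#\big\{k\in[0,\ell-1]:|v(k)^\top f(k|k-R)|<e^{-R}\big\}\le b\ell\tag{4}$$
for each $R=\lfloor r\ell\rfloor$ with $r\in\mathcal R$, then (3) holds for some $t\in[0,\ell]$. □

The proof is in the appendix. Condition (4) asks only for an exponentially small component of the regressor along a direction fixed $R$ steps earlier. In return, the prediction is exponentially accurate over a horizon proportional to $\ell$.

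## VI. Controller design

Fix a subcritical class. Choose $\gamma\in(0,1]$ with $n\mu(\Omega_A^{2\gamma})<1$ and $\mu(\Omega_B^\gamma)<1$. Take $b,\mathcal R$ from Proposition 2 applied to $(\Omega_A^{2\gamma},n)$. Take $\alpha$ small enough for both this pair and $(\Omega_B^\gamma,1)$. Set $p=\lceil4M/b\rceil$ and $N=\lceil2\pi/\gamma\rceil$.

An *episode* lasts $2L$ steps, where $L$ is large, and we reset the clock to zero at its start. The taper $\tau(k)=\operatorname{sinc}(k/2L)$ has spectrum in $[-\gamma,\gamma]$ and satisfies $\|\tau\|_2^2=2\pi L$. It lies in $[1/2,1]$ on $[0,2L]$.

For a class of type $\mathcal P$, let $K\equiv0$. For type $\mathcal Q$, let
$$K(k)=\sum_{j=0}^{L-1}\operatorname{sinc}^2\big(\pi(k-j)/N\big)\,\Xi_j,$$
where all entries of the $m\times n$ matrices $\Xi_j$ are independent and uniform on $[-1,1]$. In both cases $\|K(k)\|\le N\sqrt{mn}$.

Put $F=A+BK$ and $F^\circ=A^\circ+B^\circ K$. The rows of $\tau F^\circ$ have spectrum in $\Omega_A^{2\gamma}$, and the entries of $\tau B^\circ$ have spectrum in $\Omega_B^\gamma$. For $\delta\le1$, their $\ell^2$ norms are at most $C\sqrt L$.

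**Phase 0: predicting $F$.** Divide time into frames of $p$ steps. In the frame starting at $s$, proceed as follows.

- During the first $M$ steps, apply $u(k)=|x(s)|\xi(k)$, with fresh $\xi(k)$ uniform on $[-1,1]^m$. Record $v(k)=0$ and $y(k)=0$.
- During the remaining *feedback steps*, apply $u(k)=K(k)x(k)$. Record $v(k)=x(k)/|x(k)|$ and $y(k)=\tau(k)x(k+1)/|x(k)|$.

Apply Section V to each component of $y$, with $(\Omega_A^{2\gamma},n)$ and horizon $\ell_0=L$. The phase ends at the triggering time $t_0$. Dividing the estimated rows by $\tau$ gives $\hat F$.

**Phase $i=1,\dots,m$: predicting column $i$ of $B$.** Starting at $t_{i-1}$, use
$$u(k)=K(k)x(k)+|x(k)|e_i,\qquad v(k)=1,\qquad y(k)=\tau(k)\frac{x(k+1)-\hat F(k)x(k)}{|x(k)|}.$$
Apply Section V with $(\Omega_B^\gamma,1)$, time origin $t_{i-1}$ and horizon $\ell_i=\lfloor\alpha\ell_{i-1}/2\rfloor$. Condition (4) holds trivially, so the phase ends at some $t_i\le t_{i-1}+\ell_i$. Dividing the estimates by $\tau$ gives column $i$ of $\hat B$.

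Let $I_i=[t_i,t_i+\alpha\ell_i]$. Both phase $i$ and $I_i$ lie in $I_{i-1}$, and $I_0\subset[0,2L]$.

**Dead-beat phase.** On $I_m$, form $\hat\Phi,\hat{\mathcal C}$ from $\hat A=\hat F-\hat BK$ and $\hat B$. Run $\lfloor\alpha\ell_m/M\rfloor$ consecutive blocks of $M$ steps. In the block starting at $s$, apply the stacked input $-\hat{\mathcal C}(s)^\dagger\hat\Phi(s)x(s)$ if its norm is at most $4M^{M+1}|x(s)|$, and zero otherwise. Then apply zero until time $2L$.

**Safeguards.** The input is set to zero for the rest of the episode if

- **(S1)** $|x(k)|\le e^{-L^2}|x(0)|$ at some time $k$, or
- **(S2)** phase 0 reaches time $L$ without triggering.

Whatever the actual plant is, $|u(k)|\le C_0\max_{j\le k}|x(j)|$, where $C_0$ depends only on the class used for the design. Hence every plant with $\|[A\ B]\|\le M'$, $M'\ge1$, satisfies
$$|x(k)|\le\big(M'(2+C_0)\big)^k\big(|x(0)|+\bar w\big),\qquad0\le k\le2L.\tag{5}$$

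## VII. Stability guarantees

### A. Ensuring the triggering condition

**Lemma 4.** Let the plant belong to the class, and let $\bar w\le e^{-2L^2}|x(0)|$. For large $L$, the probability that (S2) occurs is at most $e^{-cL^2}$. □

**Proof:** Let $R_0=\lfloor L\min\mathcal R\rfloor$ and $\eta=e^{-R_0/(2p)}$. We consider the frames contained in $[0,L-1]$.

Call a frame *singular* if $\sigma_n(F(k))<\eta$ at one of its feedback steps. For type $\mathcal P$, there are none when $L$ is large.

For type $\mathcal Q$, let $k$ be a feedback step. The matrix $\mathcal C(k-M+1)$ equals $[A(k)\ B(k)]$ times a bounded matrix, so $\sigma_n([A(k)\ B(k)])\ge c$. Therefore some $K'$ makes $A(k)+B(k)K'$ invertible. Indeed, let $K'$ vanish on $(\ker A(k))^\perp$, and let $B(k)K'$ map $\ker A(k)$ onto a complement of $\operatorname{im}A(k)$.

It follows that $\Xi\mapsto\det(A(k)+B(k)(K''+\Xi))$ is a nonzero polynomial, affine in each entry. By compactness, it has a coefficient of modulus at least $c$, uniformly over $\|K''\|\le N\sqrt{mn}$.

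Fix a residue class modulo $N$, and condition on the $\Xi_j$ outside it. For $k$ in this class, $K(k)$ is $\Xi_k$ plus a known matrix. The events $\sigma_n(F(k))<\eta$ are then independent, and Lemma 3 bounds each probability by $C\eta^{1/2}$. Thus
$$\mathbb P\Big(\text{more than }\tfrac{bL}{4p}\text{ singular frames}\Big)\le N2^L(C\eta^{1/2})^{bL/(4pN)}\le e^{-cL^2}.$$

Call a nonsingular frame *blind* if it is completed during phase 0 and $|v(k)^\top f(k|k-R)|<e^{-R}$ for one of its feedback steps and one of the values of $R$ in (4). Condition on all $\Xi_j$ and on the history up to its start $s$. Since $R\ge p$, the vector $f(k|k-R)$ is known. Under the phase 0 input, $x(k)$ is affine in the frame's variables $\xi$, with linear part
$$|x(s)|\,F(k-1)\cdots F(s+M)\,\mathcal C(s).$$
The $n$th singular value of this matrix is at least $|x(s)|\eta^p/M$. Since (S1) has not occurred, $\bar w\le|x(s)|$, and so $|x(k)|\le C|x(s)|$.

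By Lemma 3, the frame is blind with conditional probability at most $C(e^{-R_0}\eta^{-p})^{1/2}=Ce^{-R_0/4}$. Successive conditioning gives
$$\mathbb P\Big(\text{more than }\tfrac{bL}{4p}\text{ blind frames}\Big)\le2^L(Ce^{-R_0/4})^{bL/(4p)}\le e^{-cL^2}.$$

Suppose that neither exceptional event occurs and that phase 0 runs for $L$ steps. Each time counted in (4) lies in a singular frame, a blind frame, the first $M$ steps of a complete frame, or the final incomplete frame. Each category contains at most $bL/4$ times. Proposition 2 therefore excludes (S2). ∎

### B. Contraction over an episode

**Proposition 3.** For each subcritical class, there are $c,L_0>0$ such that, if $L\ge L_0$ and $\delta\le e^{-2L}$, every plant in the class satisfies
$$\mathbb E|x(2L)|^2\le e^{-cL^2}|x(0)|^2+e^{5L^2}\bar w^2.\qquad\square$$

**Proof:** If $\bar w>e^{-2L^2}|x(0)|$, the claim follows from (5). Assume the opposite inequality.

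If (S1) occurs, then $|x(2L)|\le C^Le^{-L^2}|x(0)|$. By Lemma 4 and (5), the event (S2) contributes at most $C^Le^{-cL^2}|x(0)|^2$ to the expectation.

Suppose neither occurs, so that $\bar w\le e^{-L^2}|x(k)|$ throughout. In phase 0, $y(k)$ differs from $\tau(k)F^\circ(k)v(k)$ by at most $C\delta+e^{-L^2}\le e^{-L}$. By (2) and (3),
$$\|\hat F-F\|\le C\sqrt L\,e^{-\alpha L}\quad\text{on }I_0.$$
In phase $i$, $y(k)$ therefore differs from $\tau(k)B^\circ(k)e_i$ by at most $e^{-\alpha L/2}\le e^{-\ell_i}$. Using (2) and (3) again,
$$\|[\hat A-A\ \ \hat B-B]\|\le\Delta:=C\sqrt L\,e^{-\alpha\ell_m}\quad\text{on }I_m,$$
where $\ell_m\ge(\alpha/4)^mL$.

In each dead-beat block, $\hat\Phi$ and $\hat{\mathcal C}$ are within $C\Delta$ of $\Phi$ and $\mathcal C$. For large $L$, this gives $\sigma_n(\hat{\mathcal C})\ge1/(2M)$ and $\|\hat\Phi\|\le2M^M$. The proposed input is thus applied, and it steers the estimated model to zero. Hence
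$$|x(s+M)|\le C\Delta|x(s)|+C\bar w\le e^{-\alpha\ell_m/2}|x(s)|.$$
There are $\lfloor\alpha\ell_m/M\rfloor$ blocks, so $|x(2L)|\le C^Le^{-cL^2}|x(0)|$. Add the three contributions and absorb $C^L$ by decreasing $c$. ∎

The controller has a full model of the plant only on $I_m$, a small fraction of the episode. This is why Proposition 1 does not prevent stabilization.

### C. General stability conditions

**Theorem 1.** Fix a class type, subcritical bands and $M$. There are $\delta>0$, $\lambda\in(0,1)$, $C>0$ and a controller such that, for every plant in the corresponding class $\mathcal P_\delta$ or $\mathcal Q_\delta$ and every bounded disturbance,
$$\mathbb E|x(k)|^2\le C\lambda^k|x(0)|^2+C\bar w^2,\qquad k\ge0.\qquad\square$$

**Proof:** Fix $L\ge L_0$, set $\delta=e^{-2L}$, and repeat the episode with fresh randomness. The class is invariant under forward time shifts, so Proposition 3 applies to every episode. Iterate it, and use (5) within episodes. ∎

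The next theorem removes all prior knowledge of the class.

**Theorem 2.** For all $n,m\ge1$, there is one controller with the following property. Let $w=0$, and let the plant be bounded and uniformly controllable. Suppose that either

- (i) $A$ is uniformly invertible, $\mu(\operatorname{spec}A)<1/n$ and $\operatorname{spec}B\ne\mathbb T$, or
- (ii) $\mu(\operatorname{spec}A\cup\operatorname{spec}B)<1/n$.

Then there are plant-dependent constants $C,c>0$ such that, for every $x(0)$,
$$\mathbb E|x(k)|^2\le Ce^{-ck^2}|x(0)|^2,\qquad k\ge0.$$
In particular, $x(k)\to0$ almost surely. □

**Proof:** Enumerate the subcritical classes of both types that have $\delta=0$ and arc endpoints in $\pi\mathbb Q$. A compact symmetric set can be covered by such a band with an arbitrarily small increase in measure. A proper closed subset of $\mathbb T$ has measure below one. The plant therefore belongs to one of the classes, say the $i$th.

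For episode $j\ge1$, take $L=2^j$ and use class number $i(j)$, where $2^{i(j)-1}$ is the largest power of two dividing $j$. Run the episode if $L\ge\max\{L_0,C_0\}$ for that class. Otherwise apply zero for $2L$ steps.

By (5), any of the first $j$ episodes, taken together, amplify the state by at most $\exp(Cj2^j)$. One of the episodes $j-2^i,\dots,j-1$ uses class $i$, and Proposition 3 applies to it when $j$ is large. For $k$ in episode $j$, we obtain
$$\mathbb E|x(k)|^2\le\exp\big(Cj2^j-c\,4^{\,j-2^i}\big)|x(0)|^2.$$
Since $k\le2^{j+2}$, the bound follows. It is summable, which gives almost sure convergence. ∎

The assumptions concern the plant alone. Item (ii) includes all uniformly controllable plants with finite spectrum, whatever their frequencies and amplitudes. This is the type of variation in the switching and constant-amplitude sinusoidal examples of [1]. Item (i) allows the spectrum of $B$ to fill all but an arbitrarily short, unknown pair of arcs.

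## VIII. Converse results

### A. Sharpness of the thresholds

**Theorem 3.** Let the bands $\Omega_A,\Omega_B$ contain $0$, and suppose that one of the following holds:

- (i) $n\mu(\Omega_A)>1$;
- (ii) $\Omega_A\supset[-\pi/n,\pi/n]$;
- (iii) $\Omega_B=\mathbb T$.

There are $M$ and a probability law on $\mathcal P_0(\Omega_A,\Omega_B,M)$ such that, for every controller, the solution with $x(0)=e_1$ and $w=0$ almost surely satisfies $|x(k)|\ge2^k$ for all large $k$. □

**Proof:** By Markov's inequality and the Borel–Cantelli lemma, it suffices to prove
$$\mathbb E|x(k)|^{-1/2}\le2^{-k}.\tag{6}$$
Let $S$ be the cyclic shift $e_1\mapsto e_2\mapsto\dots\mapsto e_n\mapsto e_1$, and let $B_0=[e_1\ 0\ \cdots\ 0]$.

*Cases (i) and (ii).* We need labels $\iota(k)\in[1,n]$ with $\iota(0)=1$, and pulses $g_j$ with spectrum in $\Omega_A$, such that $\sup_k\sum_j|g_j(k)|<\infty$ and
$$g_j(j)=1,\qquad g_j(k)=0\ \text{ if }k<j\text{ and }\iota(k)=\iota(j).\tag{7}$$
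In case (i), apply Lemma 2 with $p=nq$ and $q$ large. Take $\iota(k)=1+(\lfloor k/q\rfloor\bmod n)$ and $g_{s+qt}=h_s(\cdot-qt)$. In case (ii), take $\iota(k)=1+(k\bmod n)$ and $g_j=h(\cdot-j)$, where
$$h(k)=\operatorname{sinc}(\pi k/n)+\operatorname{sinc}(\pi(k-n)/n)=O(k^{-2}).$$

Let $\sigma=4\cdot9^{n+1}$, $B=B_0$ and
$$A(k)=\nu S+\sigma\sum_{j\ge0}g_j(k)\,\zeta_je_{\iota(j)}^\top,$$
where the $\zeta_j$ are independent and uniform on $[-1,1]^n$. For large $\nu$, the matrix $A(k)/\nu$ is uniformly close to $S$. Hence (P1)–(P3) hold with a common $M$.

Fix $T$, and condition on the seed and on the $\zeta_j$ with $j>T$. With $Z=[\zeta_0\cdots\zeta_T]$,
$$x(k+1)=\sigma Za_k(x(k))+\text{a function of }x(0),\dots,x(k),$$
where $a_k(x)=(g_j(k)x_{\iota(j)})_{j=0}^T$ is linear in $x$.

Suppose first that $Z$ has independent standard Gaussian entries. Let $s_k$ be the distance from $a_k(x(k))$ to the span of the preceding vectors $a_j(x(j))$. The history reveals $Z$ only on that span. Therefore $x(k+1)$ is conditionally Gaussian with covariance $\sigma^2s_k^2I$. Define
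$$W_j=\big|\det\big[a_0(x(0)),\dots,a_j(x(j)),\,a_{j+1}(e_{\iota(j+1)}),\dots,a_T(e_{\iota(T)})\big]\big|.$$
By (7), $W_0=1$. By Gram–Schmidt, $W_T=s_0\cdots s_T$.

We can write $W_j=|l^\top x(j)|$, where $l$ depends only on $x(0),\dots,x(j-1)$ and $|l|\ge|l^\top e_{\iota(j)}|=W_{j-1}$. By induction, all $W_j$ and $s_j$ are almost surely positive. Set
$$r_j=\frac{W_j}{\sigma s_{j-1}W_{j-1}}\quad(1\le j\le T),\qquad r_{T+1}=\frac{|x(T+1)|}{\sigma s_T}.$$
Lemma 3(ii) gives $\mathbb E[r_j^{-1/2}\mid x(0),\dots,x(j-1)]\le3$. The product telescopes to $|x(T+1)|=\sigma^{T+1}r_1\cdots r_{T+1}$. Hence
$$\mathbb E|x(T+1)|^{-1/2}\le(3\sigma^{-1/2})^{T+1}.$$
The uniform density on $[-1,1]$ is at most three times the Gaussian density. Returning to uniform $Z$ thus costs a factor of at most $3^{n(T+1)}$, which gives (6).

*Case (iii).* Take $A=144S$ and $B(k)=\beta_kB_0$, with $\beta_k$ independent and uniform on $[1,2]$. Properties (P1)–(P3) hold. The coordinate $y_k=x_{1+(k\bmod n)}(k)$ satisfies $y_{k+1}=144y_k+\beta_ku'_k$, where $u'_k$ is $u_1(k)$ or zero. As an affine function of $2\beta_k-3$, this has a coefficient of modulus at least $36|y_k|$. By Lemma 3(i), the conditional expectation of $|y_{k+1}|^{-1/2}$ is at most $\frac12|y_k|^{-1/2}$. This gives (6). ∎

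By Fubini's theorem, each controller diverges almost surely on some fixed plant of the class. Since $\mathcal P_0(\Omega,\Omega,M)\subset\mathcal Q_0(\Omega,M)$, the threshold in Theorem 2(ii) is also sharp. For low-pass variations, Theorems 1 and 3 give a complete answer.

**Corollary 1.** Let $W_A,W_B\in[0,\pi]$. Every class $\mathcal P_0([-W_A,W_A],[-W_B,W_B],M)$, $M\ge1$, admits a mean-square stabilizing controller if and only if $W_A<\pi/n$ and $W_B<\pi$. □

### B. The roles of randomization and controllability

**Theorem 4.** Let $n\ge2$, $\varepsilon>0$, $x(0)=e_1$ and $w=0$. There are a band $\Omega$ with $\mu(\Omega)<\varepsilon$ and an integer $M$ such that the following hold.

- (i) Every deterministic controller has an unbounded solution on some plant in $\mathcal P_0(\Omega,\Omega,M)$.
- (ii) There is a probability law on plants that satisfy (P1) and have spectrum in $\Omega$, under which every controller almost surely has an unbounded solution. Yet each of these plants, if known, admits a bounded linear state feedback that brings every state to zero within $M$ steps. □

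**Proof:** Take $\gamma\in(0,1]$ with $\gamma<\pi\varepsilon$. Apply Lemma 2 to $[-\gamma,\gamma]$, with $q=3$ and a large $p\ge n+3$. Let $\Omega=[-\gamma,\gamma]\cup(2\pi/p)\mathbb Z$. For $|a_t|,|b_t|\le36$, put
$$g(k)=\sum_{t\ge0}\big(a_th_1(k-pt)+b_th_2(k-pt)\big).$$
At the times $pt,pt+1,pt+2$, this sequence equals $0,a_t,b_t$. Choose $D$ with $D\ge1+\sup|g|$ for all such coefficients.

The first two states have the state matrix
$$\begin{bmatrix}0&1\\1&g(k)\end{bmatrix}\ \text{ if }k\bmod p\in\{0,1,2\},\qquad\begin{bmatrix}1&0\\0&D+g(k)\end{bmatrix}\ \text{ otherwise}.$$
The input $u_1$ is added to the second state when $k\equiv1\pmod p$. The other $n-2$ states form a separate cyclic shift, whose first coordinate receives $u_1$ at all other times. The plant has spectrum in $\Omega$, and it is bounded and uniformly invertible.

At time $p(t+1)+2$, unit impulses applied at $pt+1$ and $p(t+1)+1$ have produced the vectors $(1,*)$ and $(0,1)$ in the first block. The second block is controlled by $n-2$ consecutive inputs at other times. Thus (P2) holds with a common $M$.

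(i) Suppose the first block equals $(y_t,0)$ at time $pt$. It then evolves as
$$(y_t,0)\mapsto(0,y_t)\mapsto(y_t,y_{t+1})\mapsto(y_{t+1},\,y_t+b_ty_{t+1}),$$
where $y_{t+1}=a_ty_t+u_1(pt+1)$. Choose $a_t=\pm2$ so that $|y_{t+1}|\ge2|y_t|$, and set $b_t=-y_t/y_{t+1}$.

The block then stays at $(y_{t+1},0)$ until time $p(t+1)$, so the other values of $g$ never affect the trajectory. In particular, a deterministic $u_1(pt+1)$ depends only on coefficients already chosen. The induction therefore defines a fixed plant with $|y_t|\ge2^t$.

(ii) Replace the lower left entry by zero when $k\equiv2\pmod p$. Set $b_t=0$, and draw the $a_t$ independently and uniformly from $[-36,36]$. The recursion for $y_t$ is unchanged. Lemma 3(i) gives $\mathbb E|y_t|^{-1/2}\le2^{-t}$ for every controller, so $|y_t|\to\infty$ almost surely.

If the plant is known, applying $u_1=-x_1-g(k)x_2$ when $k\equiv1\pmod p$ annihilates the first block. Applying $u_1=-x_n$ at the other times annihilates the second. ∎

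Theorems 2 and 4 bear on the question of exploratory signals raised in [1]. Consider bounded, uniformly controllable plants with $n\ge2$ and arbitrary spectral sets. The critical measure of their joint spectrum is $1/n$ with randomized exploration, and zero without it.

## IX. Conclusions

For bounded, uniformly controllable plants with uniformly invertible state matrix, the sharp spectral thresholds for stabilization are $1/n$ for $A$ and $1$ for $B$. One randomized controller attains both, although part of this region lies beyond the reach of stable identification.

The results establish what is possible and are not tuned for practice. The transient and disturbance bounds are very large, and the tolerated $\delta$ is very small. Two cases remain open. We have settled $\mu(\Omega_A)=1/n$ only for bands containing $[-\pi/n,\pi/n]$, and we do not know whether invertibility can be removed from Theorem 2(i).

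## Appendix: Proof of Proposition 2

Choose $\gamma\in(0,1]$ with $\theta:=(d\mu(\Omega^\gamma))^{1/2}<1$. Let $\kappa_0$ be the constant of Lemma 1 for $(\gamma,1/2)$. Set
$$b=(1-\theta)\kappa_0/32,\qquad\varepsilon=\gamma b/42,$$
and let $\kappa$ be the constant of Lemma 1 for $(\gamma,\varepsilon)$.

Choose an integer $q$ with $\theta^q\le\kappa_0/16$. Define $\mathcal R=\{r_0,\dots,r_q\}$ by $r_q=\varepsilon$ and $r_{i-1}=\frac12\min\{\varepsilon,\kappa/2\}\,r_i$. Put $R_i=\lfloor r_i\ell\rfloor$ and
$$S(R)=\{k\in[0,\ell-1]:\rho(k|k-R)>e^{-R}\}.$$
This is the set of times that are poorly predicted from $R$ steps earlier. Throughout, $\ell$ is large in terms of $(\Omega,d)$ only.

**Step 1: comparing two scales.** We claim that, for $R=R_{i-1}$ and $R'=R_i$,
$$\#S(R)\le\theta\,\#S(R')+2b\ell.\tag{8}$$

Let $\mathcal G$ consist of the $k\in S(R)$ with $|v(k)^\top f(k|k-R)|\ge e^{-R}$, and let $g=\#\mathcal G$. By (4), $\#S(R)\le g+b\ell$. For $k\in\mathcal G$, choose $\varphi_k\in H$ with
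$$\|\varphi_k\|_{(k-R)}\le1,\qquad\varphi_k(k)=\rho(k|k-R)f(k|k-R).$$
Take $\chi$ from Lemma 1, with radius $R'/2$ and $J=[-R,-1]$. The sequences $\psi_k=\chi(\cdot-k)\varphi_k$ have spectrum in $\Omega^\gamma$. Let $\Psi:\mathbb R^{\mathcal G}\to\ell^2$ have these sequences as columns.

Consider the matrix $\Gamma=[v(j)^\top\psi_k(j)]_{j,k\in\mathcal G}$, which is $\Psi$ followed by a contraction. It has three properties:

- All entries have modulus at most $e^{\varepsilon R'}$.
- Diagonal entries have modulus at least $e^{-2R}\ge e^{-2\varepsilon R'}$.
- Entries with $j<k$ have modulus at most $e^{\varepsilon R'-\ell}$. Indeed, they vanish for $j\ge k-R$, and $|v(j)^\top\varphi_k(j)|\le e^{-\ell}$ for $j<k-R$.

We next show that $\Psi$ is close to an operator of low rank. Let
$$\mathcal D=S(R')\cup[-R',-1]\cup[\ell,\ell+R'-1].$$
If $j\notin\mathcal D$ and $|j-k|\le R'/2$, then $j\in[0,\ell-1]\setminus S(R')$ and $j-R'\le k-R$. Hence $|\varphi_k(j)|\le\rho(j|j-R')\le e^{-R'}$. The remaining $j\notin\mathcal D$ are covered by the tail bound on $\chi$. If $D$ is the coordinate projection onto $\mathcal D$, we obtain
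$$\|(I-D)\Psi\|\le(\ell+1)e^{-\gamma R'/8}.$$

Let $P$ be the orthogonal projection onto the sequences with spectrum in $\Omega^\gamma$. Then
$$\operatorname{tr}(PDP)=d\mu(\Omega^\gamma)\,\#\mathcal D=\theta^2\,\#\mathcal D.$$
The spectral projection $\Pi$ of $PDP$ for eigenvalues at least $\theta$ therefore has rank $g_0\le\theta\,\#\mathcal D$. Since $(I-PDP)\Psi=P(I-D)\Psi$,
$$\|(I-\Pi)\Psi\|\le\frac{\ell+1}{1-\theta}\,e^{-\gamma R'/8}.$$

Let $\Gamma'$ be the lower triangular part of $\Gamma$, including the diagonal. By the preceding bounds, $\|\Gamma'\|\le e^{2\varepsilon R'}$, and $\Gamma'$ is within $e^{-\gamma R'/10}$ of a matrix of rank at most $g_0$. If $g>g_0$, we compute its determinant from the diagonal and from the singular values:
$$e^{-2\varepsilon R'g}\le|\det\Gamma'|\le e^{2\varepsilon R'g}\,e^{-\gamma R'(g-g_0)/10}.$$
In all cases, $g\le g_0+40\varepsilon\ell/\gamma$. Since $R'\le\varepsilon\ell$, we get $g\le\theta\,\#S(R')+42\varepsilon\ell/\gamma$. This proves (8).

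**Step 2: finding a well-predicted interval.** Iterating (8) gives
$$\#S(R_0)\le\theta^q\ell+\frac{2b\ell}{1-\theta}\le\frac{\kappa_0\ell}8.$$
Write $R=R_0$. There are at least $\ell/(2R)$ disjoint intervals of length $R$ in $[0,\ell-1]$. One of them, $E=[s,s+R-1]$, contains at most $\kappa_0R/4$ points of $S(R)$.

**Step 3: removing the exceptional times.** Let $\|\varphi\|_{(s)}\le1$. Then $|\varphi(j)|\le e^{-R}$ for $j\in E\setminus S(R)$. Fix $k\in[s+R/4,\,s+2R/3]$. Apply Lemma 1 for $(\gamma,1/2)$, with radius $R/4$ and
$$J=\{j-k:j\in E\cap S(R),\ j\ne k\}.$$
The sequence $\chi(\cdot-k)\varphi$ is summable and has spectrum in $\Omega^\gamma\ne\mathbb T$. Its Fourier transform therefore vanishes at some point, which gives
$$|\varphi(k)|\le\sum_{j\ne k}|\chi(j-k)||\varphi(j)|\le Re^{R/8-R}+e^{-\gamma R/16}\le e^{-\gamma R/20}.$$
With $t=s+\lceil R/4\rceil$, we have $\rho(k|t)\le\rho(k|s)\le e^{-\gamma R/20}$ for all $k\in[t,t+R/3]$. Hence (3) holds with $\alpha=\gamma r_0/40$. ∎

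## References

[1] A. Iannelli and R. Postoyan, "A hybrid systems framework for data-based adaptive control of linear time-varying systems," arXiv:2405.14426, 2024.

[2] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Automatic Control*, vol. 65, 2020.

[3] M. Rotulo, C. De Persis, and P. Tesi, "Online learning of data-driven controllers for unknown switched linear systems," *Automatica*, vol. 145, 2022.

[4] S. Liu, K. Chen, and J. Eising, "Online data-driven adaptive control for unknown linear time-varying systems," *IEEE Conf. Decision and Control*, 2023.

[5] J. Yu, V. Gupta, and A. Wierman, "Online adversarial stabilization of unknown linear time-varying systems," arXiv:2304.02878, 2023.

[6] M. Bartos, J. Köhler, F. Dörfler, and M. N. Zeilinger, "Stability of certainty-equivalent adaptive LQR for linear systems with unknown time-varying parameters," arXiv:2511.08236, 2025.

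[7] Y. Xie, J. Berberich, and F. Allgöwer, "Adaptive data-driven min-max MPC for linear time-varying systems," arXiv:2603.06536, 2026.

[8] K. S. Tsakalis and P. A. Ioannou, *Linear Time-Varying Systems: Control and Adaptation*. Prentice Hall, 1993.

[9] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Automatic Control*, vol. 45, 2000.

[10] G. E. Pfander and D. F. Walnut, "Measurement of time-variant linear channels," *IEEE Trans. Information Theory*, vol. 52, 2006.

[11] G. E. Pfander, "Measurement of time-varying multiple-input multiple-output channels," arXiv:0705.1914, 2007.

[12] R. Heckel and H. Bölcskei, "Identification of sparse linear operators," arXiv:1209.5187, 2012.

[13] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Mathematica*, vol. 117, 1967.

[14] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Applied Mathematics*, vol. 49, 1989.

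[15] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," *IEEE ICASSP*, 1996.

[16] M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, "Finite time adaptive stabilization of LQ systems," arXiv:1807.09120, 2018.

[17] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, vol. 6, 1985.

[18] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," arXiv:2007.06650, 2020.
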